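# The evaluation complexity of minimizing higher order tensor models

Claude

*Autonomous unpublished manuscript*

**Keywords:** Quasi-Newton methods; Tensor models; Oracle complexity; Finite termination

**Abstract.** Modified quasi-Newton methods use function values and gradients to account for third or fourth order terms of the objective. We determine how much any method can gain from such terms when the objective is exactly a polynomial of known degree $d$ in $n$ variables, with Hessian between $I$ and $4I$ on the unit ball and a small gradient at the origin. In exact arithmetic, the worst-case number of function and gradient evaluations needed for accuracy $e^{-L}$ is
$$\min\{L,\ n\log(n+L)/\log n,\ n^{d-1}\}$$
up to factors depending only on $d$, for deterministic and randomized methods alike. For all sufficiently small tolerances we find the number exactly. If $d\ge3$, it is $\lceil\binom{n+d}{d}/(n+1)\rceil$, plus one in four exceptional cases. For even $d$ both results also hold for polynomials that are strongly convex on the whole space.

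## 1. Introduction

Our subject is the number of evaluations needed to solve
$$\min f(x),$$
where $f:\mathbb R^n\to\mathbb R$ is smooth and is available through its values and gradients.

Quasi-Newton (QN) methods fit a quadratic model to this information. Write $f_k$ and $g_k$ for the value and gradient at $x_k$, and put $s=x_k-x_{k-1}$ and $y=g_k-g_{k-1}$. The model Hessian usually satisfies $B_ks=y$. Several authors have used Taylor models of higher order to replace this equation by
$$B_ks=y+\theta\,\frac{2(f_{k-1}-f_k)+(g_k+g_{k-1})^Ts}{s^Tu}\,u,\qquad s^Tu\ne0 .$$
Wei, Li and Qi [1] take $\theta=1$, and Zhang, Deng and Chen [2] take $\theta=3$. Biglari, Hassan and Leong [3] obtain $\theta=2$ from a fourth order tensor model and report about five percent fewer evaluations than BFGS. Schnabel and Chow [4] use fourth order models when Hessians are available.

These proposals raise two questions. How many evaluations can the best possible use of a tensor model save? And since $n+1$ evaluations suffice to minimize a quadratic exactly, what is the corresponding number for a model of order four, or of order $d$?

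Lower bounds for quadratics go back to Nemirovsky and Yudin [5]; Braverman et al. [6] treat randomized methods by conditioning a random matrix. Limits on superlinear convergence were proved for scalar equations by Brent, Winograd and Wolfe [7], and for second order optimization by Arjevani, Shamir and Shiff [8]. These two results concern infinite dimensional classes of functions. A polynomial of fixed degree is much more rigid: it cannot be altered locally, and finitely many evaluations determine it. Recently Kuruzov et al. [9] gave a deterministic lower bound, logarithmic in the tolerance, for a class of quartics. On the side of upper bounds, doubly exponential convergence from gradients is classical [10,11] and has lately been obtained globally for a BFGS method [12].

In this paper we answer both questions in the case most favourable to tensor models, where the model is exact. Let $f$ be a polynomial of degree at most $d$, well conditioned in the sense of Assumption 1 below. We prove that accuracy $e^{-L}$ in the minimizer costs
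$$\Phi=\min\Big\{L,\ \frac{n\log(n+L)}{\log n},\ n^{d-1}\Big\}\tag{1}$$
evaluations, up to factors depending only on $d$. The first two terms are attained by the gradient method and by a finite difference Newton method. Hence function values and higher order terms save at most a constant factor until the budget is comparable to the cost of reconstructing the whole polynomial.

We also prove that, at sufficiently small tolerances, minimization costs exactly as many evaluations as reconstruction. The interpolation theorem of Alexander and Hirschowitz [13] then gives the number in closed form. For convex quartics with $n\ge5$ it is $\lceil (n+2)(n+3)(n+4)/24\rceil$. The algorithms used are classical, and the contribution lies in the lower bounds.

Section 2 formulates the problem and Section 3 gives the upper bound. Section 4 proves the matching lower bound and treats oracles of other orders at high accuracy. Section 5 deals with finite termination, Section 6 lists some values, and Section 7 concludes.

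## 2. Formulation of the evaluation model

Fix $d\ge2$ and let $n\ge2$. The letters $c,C$ denote positive constants that depend only on $d$ and may change from line to line. The symbol $\asymp$ means equality up to such factors, and "large $n$" means $n\ge n_0(d)$.

Let $V$ be the space of real polynomials of degree at most $d$ in $n$ variables, let $N=\dim V=\binom{n+d}{d}$, and let $\Omega$ be the closed unit ball.

**Assumption 1.** (i) $f\in V$.

(ii) $I\preceq\nabla^2f(x)\preceq4I$ for all $x\in\Omega$.

(iii) $\|\nabla f(0)\|\le1/4$.

Denote this class by $\mathcal F$. By strong convexity, each $f\in\mathcal F$ has a unique minimizer $x^*(f)$ on $\Omega$, with $\|x^*(f)\|\le1/4$ and $\nabla f(x^*(f))=0$.

A call to the *oracle of order $p$* returns all derivatives of orders $0,\dots,p$ at a point of $\mathbb R^n$. A *method* makes $m$ calls and outputs a point $\hat x$. Its query points and output are arbitrary measurable functions of a random seed and of the earlier answers. Arithmetic is exact, and computation and storage are free.

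Let $m_p(\epsilon)$ be the least $m$ for which some method achieves $\|\hat x-x^*(f)\|\le\epsilon$ with probability at least $1/2$ for every $f\in\mathcal F$. Thus $m_1$ counts function and gradient evaluations. Define $m_g(\epsilon)$ in the same way for the oracle that returns only the gradient.

We take $\epsilon\le1/10$ and put $L=\log(1/\epsilon)$. The functions $\frac12\|x-a\|^2$ with $a=0,\pm e_1/4$ show that at least one call is always needed.

Our lower bounds use a random tensor model. Let $\|P\|_V$ be the Euclidean norm of the coefficients of $P$, multiplied by a sufficiently large power of $n$ whose exponent depends only on $d$. Then
$$\|\nabla^iP(x)\|_F\le\|P\|_V\max\{1,\|x\|\}^{d-i}\quad(0\le i\le d),\qquad \|P\|_V\le n^C\max_\Omega|P|,\tag{2}$$
where $\|\cdot\|_F$ is the Frobenius norm. For the second inequality, note that each coefficient can be read from a restriction of $P$ to at most $d$ variables.

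Put $f_0=\|x\|^2+\|x\|^d/d^2$ for even $d$, and $f_0=\|x\|^2$ for odd $d$. Define
$$\mathcal U=\{f:\|f-f_0\|_V\le 1/(4d)\},\qquad \mathcal U'=\{f:\|f-f_0\|_V<1/(2d)\}.$$
Since $2I\preceq\nabla^2f_0\preceq3I$ on $\Omega$, (2) gives $\mathcal U'\subset\mathcal F$. For even $d$ we have $\nabla^2f_0(x)\succeq(2+\|x\|^{d-2}/d)I$, so every $f\in\mathcal U'$ satisfies $\nabla^2f\succeq I$ on $\mathbb R^n$. The map $x^*$ is analytic on $\mathcal U'$ by the implicit function theorem.

The random model is
$$f=f_0+\sigma\xi,\qquad \sigma=1/(40d\sqrt N),\tag{3}$$
with $\xi$ standard Gaussian in $V$. By Markov's inequality, $f\in\mathcal U$ with probability at least $0.99$.

Each call returns finitely many linear functionals of $f$. Let $W_j\subset V$ be the common kernel of those used in the first $j$ calls, with $W_0=V$. We use the following standard fact (see [14]).

**(G)** Given the seed and the first $j$ answers, $W_j$ and $W_{j+1}$ are fixed, and so is the component of $\xi$ in $W_j^\perp$. The component of $\xi$ in $W_j$ is standard Gaussian.

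This follows by induction, because the next answer reveals exactly the component in $W_j\cap W_{j+1}^\perp$.

## 3. Properties of the tensor models and description of the algorithm

### 3.1. Properties of the tensor models

The upper bound needs only a Lipschitz estimate that is independent of $n$. Put $\mu=8d^2$ and $K=2+4\mu$.

**Proposition 1.** *Let $f\in\mathcal F$ and $x^*=x^*(f)$. The Hessian of $f$ is $\mu$-Lipschitz on $\|x\|\le1/2$. Suppose that $\eta\le1/K$, that $x$ and $x'$ lie within $\eta$ of $x^*$, and that $\|B-\nabla^2f(x)\|\le\eta$. Then*
$$\|x'-B^{-1}\nabla f(x')-x^*\|\le K\eta\,\|x'-x^*\|.$$

**Proof.** Let $\|x\|\le1/2$ and let $u,v$ be unit vectors. The polynomial $\tau\mapsto v^T\nabla^2f(x+\tau u)v$ has degree at most $d-2$ and is bounded by $4$ on $[-1/2,1/2]$. Markov's inequality for polynomials bounds its derivative by $\mu$, which proves the first assertion.

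The vector in the second assertion equals $B^{-1}(B-\overline G)(x'-x^*)$, where $\overline G$ is the mean Hessian on $[x^*,x']$. Here $\|B^{-1}\|\le2$ and $\|B-\overline G\|\le(1+2\mu)\eta$. □

### 3.2. The algorithm

We combine three known procedures. The second is the finite difference form of Shamanskii's method [10,11].

*Algorithm.* Given $n$, $d$ and $\epsilon$, run the cheapest of the following.

**(A)** Set $x\leftarrow0$, and repeat $x\leftarrow x-\nabla f(x)/4$ a total of $\lceil4L\rceil$ times.

**(B)** Run (A) with tolerance $\eta=1/(eK)$. While $\eta>\epsilon$:

- form $B$ from forward differences of the gradient at $x$, with increment $\eta/(\mu\sqrt n)$;
- repeat $x\leftarrow x-B^{-1}\nabla f(x)$ a total of $n$ times;
- set $\eta\leftarrow(K\eta)^n\eta$.

**(C)** Evaluate the gradient at $\binom{n+d-1}{d-1}$ points that are unisolvent for degree $d-1$. Recover $f$ up to a constant and output its minimizer on $\Omega$.

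**Proposition 2.** *On $\mathcal F$ the algorithm attains accuracy $\epsilon$ with at most $C\Phi$ gradient evaluations.*

**Proof.** Each step of (A) multiplies the error by at most $3/4$. By Proposition 1, $\eta$ remains an upper bound for the error in (B). A cycle of (B) costs at most $2n+1$ evaluations and replaces $K\eta$ by $(K\eta)^{n+1}$, so $\lceil\log L/\log(n+1)\rceil$ cycles suffice. Procedure (C) is exact and costs at most $Cn^{d-1}$ evaluations. □

## 4. Optimal complexity property

In this section we show that Proposition 2 cannot be improved. At moderate accuracy quadratics suffice, and we use the conditioning idea of [6].

**Lemma 3.** *Let $n$ be large and $m+1\le n/2$. For every method with $m$ first order calls there is a quadratic in $\mathcal F$ on which its error exceeds $17^{-m-2}$ with probability greater than $1/2$.*

**Proof.** Take $f(x)=\frac12x^TAx-\frac14e_1^Tx$ with $A=\frac52I+Z/(2\sqrt n)$. Here $Z$ is symmetric with independent centered Gaussian entries, of variance $1$ above the diagonal and $2$ on it. With probability tending to one, $\|Z\|\le3\sqrt n$, and then $f\in\mathcal F$.

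Treat the output as query $m+1$. Adding directions if necessary, we may assume that after $j$ queries the method is told $A$ on a $j$-dimensional space $U_j$ containing them. As in (G), the compression of $Z$ to $U_j^\perp$ is then a fresh Gaussian matrix of the same kind.

Let $z_j$ be the stationary point of $f$ on $U_j$, which is almost surely unique. Put $q_j=\nabla f(z_j)$, so that $q_j\perp U_j$ and $\|q_0\|=1/4$. Write $U_{j+1}=U_j\oplus\mathbb Rv$ with a unit vector $v\perp U_j$, and $z_{j+1}=w+av$ with $w\in U_j$. If $\Pi$ projects onto $U_{j+1}^\perp$, then
$$q_{j+1}=\Pi(Aw-e_1/4)+a\,\Pi Av .$$

Condition on the past and on $v^TAv$. This fixes $a$ and the first term, while $\Pi Av$ is centered Gaussian with variance $1/(4n)$ in each of at least $n/2$ coordinates. A ball of given radius has greatest Gaussian measure when centered at the mean. The chi-square tail bound therefore gives $\|q_{j+1}\|\ge|a|/4$, except with probability $e^{-cn}$. With probability tending to one this holds for all $j\le m$, and $f\in\mathcal F$.

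On this event let $\delta=z_{j+1}-z_j$. Since $A\delta=q_{j+1}-q_j$ is orthogonal to $U_j$,
$$\|A\delta\|^2\le4\delta^TA\delta=4a\,v^TA\delta\le4|a|\,\|A\delta\|.$$
Hence $\|q_j\|\le\|q_{j+1}\|+4|a|\le17\|q_{j+1}\|$. Finally $\hat x\in U_{m+1}$, so
$$2\|\hat x-x^*\|^2\ge f(\hat x)-f(x^*)\ge f(z_{m+1})-f(x^*)\ge\|q_{m+1}\|^2/8 .$$
The error is thus at least $17^{-m-1}/16$. Averaging over $A$ completes the proof. □

At high accuracy we measure how much the past answers leave unknown about the gradient and the Hessian at the minimizer. Put $k=\lceil n/4\rceil$. For a subspace $W\subset V$ and a point $z$, we say that

- $(W,z)$ is *$r$-movable* if $\|\nabla P(z)\|\ge r\|P\|_V$ on some $k$-dimensional subspace of $W$;
- $(W,z)$ is *$(s,D)$-flexible* if $\|\nabla^2P(z)\|_F\ge s\|P\|_V$ on some subspace of $W$ of dimension at least $n(n+1)/2-D$.

Each property will sustain the other. An uncertain Hessian keeps the minimizer uncertain for a number of calls proportional to $n$. An uncertain minimizer makes the Hessian at that point uncertain again, as long as most of the tensor of order $d$ is unknown. Both implications rest on the next lemma.

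**Lemma 4.** *Let $Y$ be a Euclidean space of dimension $q$, let $0\le i\le l$, and put $h=\binom li$. Let $\mathcal H$ be the space of polynomials*
$$R(t)=\sum_{S\subset\{1,\dots,l\},\ |S|=i}R_S\prod_{j\in S}t_j,\qquad R_S\in Y,$$
*with $\|R\|^2=\sum_S\|R_S\|^2$. Let $\mathcal H'\subset\mathcal H$ be a subspace of codimension at most $M$. Then there are $t\in\{-1,1\}^l$ and a subspace of $\mathcal H'$, of dimension at least $q-2M/h$, on which $\|R(t)\|\ge\sqrt{h/2}\,\|R\|$.*

**Proof.** Put $J_tR=R(t)/\sqrt h$. Then $J_tJ_t^*=I$. Distinct monomials are orthogonal on $\{-1,1\}^l$, so the mean of $J_t^*J_t$ over $t$ is $I/h$.

Let $\Pi$ project orthogonally onto $\mathcal H'$. For some $t$ the positive semidefinite operator $J_t(I-\Pi)J_t^*$ has trace at most $M/h$. Hence $J_t\Pi J_t^*$ has at least $q-2M/h$ eigenvalues that are at least $1/2$. The corresponding right singular vectors of $J_t|_{\mathcal H'}$ span the required subspace. □

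**Lemma 5.** *Let $n$ be large, $0<\gamma\le e^{-n}$ and $0<r\le1$. Let $W,W'$ be subspaces of $V$, let $f\in\mathcal U$, and suppose that $(W,x^*(f))$ is $r$-movable. In each of the following cases there is $P\in W$ with $\|P\|_V\le4\gamma$ such that $z'=x^*(f+P)$ has the stated property.*

*(a) If $r\le s\le 1$ and $(W',x^*(f))$ is $(s,n^2/20)$-flexible, then $(W',z')$ is $\gamma^2rs$-movable.*

*(b) If $W'$ has codimension at most $c_0n^d$ in $V$, then $(W',z')$ is $((\gamma r)^d,n^2/40)$-flexible. Here $c_0\in(0,1]$ depends only on $d$.*

*(c) If $\hat x$ is any given point, then $\|z'-\hat x\|>\gamma r/4$.*

**Proof.** Put $z=x^*(f)$, $G=\nabla^2f(z)$ and $\rho=\gamma r$. Let $E\subset W$ be the subspace given by movability. Then $T=\{G^{-1}\nabla P(z):P\in E\}$ has dimension $k$.

For a unit vector $u\in T$, choose $P\in E$ with $\nabla P(z)=-\rho Gu$. Then $\|P\|_V\le4\gamma$, so $f+P\in\mathcal U'$. By Proposition 1 and (2),
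$$\|\nabla(f+P)(z+\rho u)\|\le\mu\rho^2/2+4\gamma\rho .$$
Strong convexity now gives
$$\|z'-z-\rho u\|\le C\gamma\rho .\tag{4}$$
In particular $\rho/2<\|z'-z\|\le2\rho$, so either this $P$ or $P=0$ proves (c). For the other two parts we must choose $u$.

(a) In the subspace given by flexibility, keep the polynomials $Q$ with $\nabla Q(z)=0$. On them the map $Q\mapsto\nabla^2Q(z)$ is injective. Its image has codimension at most $M=n^2/20+n$ among the symmetric matrices.

In orthonormal coordinates adapted to $T\oplus T^\perp$, consider the matrices in this image that have the form
$$A=\begin{pmatrix}0&R^T\\R&0\end{pmatrix}.$$
Apply Lemma 4 to the linear maps $t\mapsto Rt$, with $l=k$, $i=1$ and $Y=T^\perp$. Put $u=(t/\sqrt k,0)$. We obtain a space of polynomials $Q\in W'$ whose dimension is at least $n-k-2M/k\ge k$, and whose Hessians at $z$ satisfy $\|Au\|\ge\|A\|_F/2$.

For such $Q$, Taylor's formula, (2) and (4) yield
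$$\|\nabla Q(z')\|\ge\Big(\frac12-C\gamma\Big)\rho\|A\|_F-2\rho^2\|Q\|_V\ge\Big(\frac14-2\gamma\Big)\rho s\|Q\|_V\ge\gamma^2rs\|Q\|_V,$$
where we used $\|A\|_F\ge s\|Q\|_V$ and $\rho\le\gamma s$.

(b) Choose $T_0\subset T$ of dimension $l=\lfloor n/100\rfloor$, and use orthonormal coordinates $(t,y)\in T_0\oplus T_0^\perp$. Let $Y$ be the space of symmetric matrices on $T_0^\perp$ with the Frobenius norm. Its dimension is at least $n(n+1)/2-n^2/100$.

Take $i=d-2$ in Lemma 4. To $R\in\mathcal H$ attach the polynomials
$$\widetilde Q(t,y)=\tfrac12\,y^TR(t)y,\qquad Q(x)=\widetilde Q\big((x-z)/\rho\big).$$
The map $R\mapsto Q$ is a linear injection into $V$. Those $R$ for which $Q\in W'$ form a subspace of codimension at most $c_0n^d$. Since $h=\binom l{d-2}\ge cn^{d-2}$, we can fix $c_0$ so that $2c_0n^d/h\le n^2/100$.

Lemma 4 gives a sign vector $t$ and a space of such $R$ of dimension at least $n(n+1)/2-n^2/50$. Put $u=(t/\sqrt l,0)$. The $y$-block of $\nabla^2\widetilde Q(u)$ is $R(t/\sqrt l)$, and on this space its norm is at least $n^{-C}\|R\|$.

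The third derivative of $\widetilde Q$ is bounded by $n^C\|R\|$ on the ball of radius two. By (4), the point $(z'-z)/\rho$ lies within $Ce^{-n}$ of $u$. Consequently
$$\|\nabla^2Q(z')\|_F\ge n^{-C}\rho^{-2}\|R\|.$$
On the other hand, (2) gives $\|Q\|_V\le n^C\rho^{-d}\|R\|$. The ratio of these two quantities is at least $n^{-C}\rho^{d-2}\ge\rho^d$. □

Lemma 5 says that a favourable polynomial lies very near $f$. We next show that $f$ itself is favourable with high probability. The reason is that a semialgebraic set containing no small ball has small volume, a familiar principle of tame geometry [15]. We derive the form we need from the following consequence of Renegar's quantifier elimination theorem [16].

**Theorem 6.** *Let a subset of $\mathbb R$ be defined by a formula with $\omega$ blocks of quantifiers, each containing at most $\nu$ variables. Suppose that the formula involves at most $a\ge2$ polynomials, of degree at most $D\ge2$ and with arbitrary real coefficients. Then the set is a union of at most $(aD)^{2^{O(\omega)}\nu^\omega}$ points and intervals.*

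**Lemma 7.** *There is $C_0=C_0(d)\ge1$ such that the following holds for large $n$ and $\gamma=\exp(-n^{C_0})$. Fix one case of Lemma 5 and all its data other than $f$. Let $f$ be Gaussian on a translate of $W$, with covariance $\sigma^2I$ on $W$. Then the probability that $f$ satisfies the hypotheses of that case, while $z'=x^*(f)$ fails its conclusion, is at most $n^{-d-1}$.*

**Proof.** Let $S$ be the set of such $f$ in the translate. Choose an orthonormal basis $P_1,\dots,P_w$ of $W$, and put
$$S_i=\{f:\ f+\tau_1P_1+\dots+\tau_iP_i\in S\ \text{ whenever all }|\tau_j|\le4\gamma\}.$$
Then $S=S_0\supset S_1\supset\dots\supset S_w$, and $S_w$ is empty by Lemma 5.

For $f\in\mathcal U$, the relation $z=x^*(f)$ is expressed by $\|z\|^2\le1$ and $\nabla f(z)=0$. Movability and flexibility each assert that some orthonormal family exists, all of whose linear combinations satisfy a polynomial inequality. Thus every $S_i$ is defined by a formula with a bounded number of quantifier blocks, at most $n^C$ variables and polynomials, and degrees at most $C$. The fixed data and $\gamma$ enter only as coefficients.

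By Theorem 6, a line parallel to $P_i$ meets $S_{i-1}$ in at most $\exp(n^C)$ points and intervals. A point of such an interval belongs to $S_i$ unless it is within $4\gamma$ of an endpoint. The Gaussian density on the line is at most $1/\sigma$, so Fubini's theorem gives
$$\Pr(S)\le\sum_{i=1}^w\Pr(S_{i-1}\setminus S_i)\le 8N\gamma\exp(n^C)/\sigma .$$
Since $C$ is independent of $\gamma$, a sufficiently large $C_0$ proves the lemma. □

**Proposition 8.** *Let $n$ be large and let each call return $b$ linear functionals of $f$. Put $\ell=1+\lfloor n^2/(40b)\rfloor$. Apply any method with $1\le m\le c_0n^d/b$ calls to the random polynomial (3). With probability at least $0.98$, we have $f\in\mathcal U$ and*
$$\|\hat x-x^*(f)\|>\exp\!\big(-2n^{C_0}(6d\ell)^{\lceil m/\ell\rceil}\big).\tag{5}$$

**Proof.** By (G), Lemma 7 applies conditionally after $j$ calls, with $W=W_j$ and with $W'=W_{j+1}$ or, at the end, the output $\hat x$. We use it at most $2m+1\le3n^d$ times, always with deterministic values of $r$ and $s$. The exceptional events have total probability at most $3/n\le0.01$. Assume that none occurs and that $f\in\mathcal U$, and write $z=x^*(f)$.

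The linear polynomials show that $(W_0,z)$ is $\gamma$-movable. Divide the calls into phases of length $\ell$, the last possibly shorter. Suppose that a phase starts after call $j$, with $(W_j,z)$ being $r$-movable and $r\le\gamma$. Put $s=r^{2d}$, so that $s\le(\gamma r)^d$ and $s\le\gamma^2$.

By case (b), $(W_{j+1},z)$ is $(s,n^2/40)$-flexible. The remaining calls of the phase impose at most $(\ell-1)b\le n^2/40$ linear conditions. Hence $(W_{j+i},z)$ is $(s,n^2/20)$-flexible for every call $j+i$ in the phase.

The pair $(W_j,z)$ is $s$-movable, and $\gamma^2s\ge s^2$. Repeated use of case (a) shows that $(W_{j+i},z)$ is $s^{2i+1}$-movable. The phase therefore ends with a pair that is $r^{6d\ell}$-movable.

It follows that $(W_m,z)$ is $r$-movable for $r=\gamma^{(6d\ell)^{\lceil m/\ell\rceil}}$. Case (c) gives $\|\hat x-z\|>\gamma r/4\ge r^2$, which is (5). □

We can now state the first main result.

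**Theorem 9.** *For all $n,d\ge2$ and $0<\epsilon\le1/10$,*
$$m_1(\epsilon)\asymp m_g(\epsilon)\asymp\min\Big\{L,\ \frac{n\log(n+L)}{\log n},\ n^{d-1}\Big\}.$$
*There is also $C_1=C_1(d)$ such that, whenever $L\ge n^{C_1}$,*
$$m_0(\epsilon)\asymp\min\Big\{\frac{n^2\log L}{\log n},\ n^d\Big\},\qquad m_p(\epsilon)\asymp\min\{\log L,\ n^{d-p}\}\quad(2\le p\le d).$$
*The upper bounds are attained by deterministic methods. For even $d$, all the estimates remain true when $\mathcal F$ is restricted to polynomials with $\nabla^2f\succeq I$ on $\mathbb R^n$.*

**Proof.** We begin with the lower bounds. For bounded $n$ the right-hand sides are bounded and at least one call is needed, so let $n$ be large.

Since $\ell\le n^2$, we can choose $C_1\ge1$ so that $L\ge n^{C_1}$ implies $\sqrt L\ge12d\ell\,n^{C_0}$. For such $L$, a successful method with $m\le c_0n^d/b$ must satisfy $(6d\ell)^{m/\ell}\ge\sqrt L$, by Proposition 8. Therefore every successful method has
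$$m\ge\min\Big\{\frac{c_0n^d}{b},\ \frac{\ell\log L}{2\log(6d\ell)}\Big\}.$$
The oracle of order $p$ has $b=\binom{n+p}{p}\asymp n^p$. Thus $\ell\asymp n^2$ for $p=0$, $\ell\asymp n$ for $p=1$, and $\ell=1$ for $p\ge2$. Since $m_g\ge m_1$, this gives all the lower bounds when $L\ge n^{C_1}$.

If $L<n^{C_1}$, then $\Phi\le C\min\{L,n\}$, and Lemma 3 gives $m_1\ge c\min\{L,n\}$. Only quadratics and members of $\mathcal U$ were used, which proves the assertion about even $d$.

Proposition 2 gives the upper bounds for $m_1$ and $m_g$. For $p=0$, run (B) with tolerance $\epsilon/2$ and replace each gradient by forward differences of $n+1$ values. The error of these differences tends to zero with the increment, uniformly on $\mathcal F$. For $p\ge2$, use the exact Hessian and one step per cycle, which squares $K\eta$ at each call. Finally, for every $p$, calls at $\binom{n+d-p}{d-p}$ points unisolvent for degree $d-p$ determine $\nabla^pf$, and with the lower derivatives they determine $f$. □

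## 5. Finite termination property

This section determines the complexity exactly for small $\epsilon$. For any of our oracles, call the *interpolation number* the least number of calls whose common kernel contains only constants. For the first order oracle it is given by the Alexander–Hirschowitz theorem [13]; see also [17].

**Theorem 10.** *For $m$ general points, the map that sends a polynomial in $V$ to its values and gradients at these points has rank $\min\{N,m(n+1)\}$, except in the following cases, where the rank is smaller:*
$$d=2,\ 2\le m\le n;\qquad (n,d,m)=(2,4,5),\ (3,4,9),\ (4,4,14),\ (4,3,7).$$

The theorem is usually stated over $\mathbb C$. It holds for real points because they are Zariski dense. No special choice of points gives a larger rank.

It remains to exclude a method that finds the minimizer without determining $f$. For a subspace $W\subset V$ put
$$\operatorname{rk}(W,x)=\dim\{\nabla P(x):P\in W\},\qquad \operatorname{rk}W=\max_x\operatorname{rk}(W,x).$$
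The maximum is attained on a dense open set, since the relevant minors are polynomials. For $f\in\mathcal U'$, call $(f,W)$ *regular* if $\operatorname{rk}(W,x^*(f))=\operatorname{rk}W$.

**Lemma 11.** *Let $W'\subset W$. In any translate of $W$, the set of $f\in\mathcal U'$ for which $(f,W)$ is regular and $(f,W')$ is not has measure zero.*

**Proof.** It suffices to argue near one $f$ for which $(f,W)$ is regular. Put $z=x^*(f)$ and $q=\operatorname{rk}W$. The case $q=0$ is trivial. Otherwise choose $P_1,\dots,P_q\in W$ with independent gradients at $z$. Complete $F=(P_1,\dots,P_q)$ to analytic coordinates that map a neighbourhood of $z$ onto a box.

By maximality of $q$, the gradient of each $P\in W$ lies in the span of the $\nabla P_i$ throughout this neighbourhood. Hence $P$ is there an analytic function of $F$ alone, and $\operatorname{rk}(W',x)$ depends only on $F(x)$. This rank equals $\operatorname{rk}W'$ somewhere in the neighbourhood. It can therefore be smaller only when $F(x)$ belongs to the zero set of a nonzero analytic function, which is a null set in $\mathbb R^q$.

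The derivative at zero of $a\mapsto F(x^*(f+\sum_ia_iP_i))$ is
$$-F'(z)\,\nabla^2f(z)^{-1}F'(z)^T .$$
This matrix is invertible because the Hessian is positive definite. Thus $F\circ x^*$ is a submersion on $f+W$ near $f$, and its preimage of a null set is null there. □

**Proposition 12.** *For each of the oracles of Section 2 there is $\epsilon_0=\epsilon_0(n,d)>0$ such that the complexity equals the interpolation number whenever $0\le\epsilon\le\epsilon_0$.*

**Proof.** Interpolation gives the upper bound. Suppose that $m$ is smaller than the interpolation number, and that there are successful methods with $m$ calls for tolerances $\epsilon_\nu\to0$. Apply them to the random polynomial (3).

We first remove the additive constant. If the oracle returns values, run the method on $f+a$, with $a$ uniform on $[-R,R]$. Let $x_1$ be the first query. As $R\to\infty$, replacing $f(x_1)+a$ by an independent uniform variable on $[-R,R]$ changes its joint law with $f$ and the seed by $o(1)$ in total variation. So the method may draw this first value itself and ask only for the differences $f(x_j)-f(x_1)$ in place of the values.

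After this change, made with large $R$ for each $\nu$, the probability that $f\in\mathcal U$ and $\|\hat x-x^*(f)\|\le\epsilon_\nu$ is at least $0.4$. The kernel $W_m$ now contains the constants and, by the choice of $m$, a nonconstant polynomial. Hence $\dim W_m\ge2$. For the gradient oracle both statements hold without any change.

Let $\tilde f$ be an independent copy of $f$, let $\Pi_j$ project orthogonally onto $W_j$, and put
$$f^{(j)}=f+\Pi_j(\tilde f-f).$$
By (G), for $j<m$,
$$(f^{(j)},W_j,W_{j+1})\ \text{ has the same law as }\ (f,W_j,W_{j+1}).\tag{6}$$
Given the seed and all answers, $f$ and $f^{(m)}$ are independent and identically distributed. The Cauchy–Schwarz inequality therefore gives, for each $\delta>0$ and all large $\nu$,
$$\Pr\big(f,f^{(m)}\in\mathcal U,\ \|x^*(f)-x^*(f^{(m)})\|\le\delta\big)\ge0.16 .\tag{7}$$

Identify subspaces with their orthogonal projectors, which form a compact set. Along a subsequence the laws of $(f,\tilde f,W_0,\dots,W_m)$ converge weakly. In the limit, $\tilde f$ remains independent of the other variables, the spaces remain nested, $W_0=V$, and $\dim W_m\ge2$. Relation (6) persists by continuity. So does (7), because its event is closed. Letting $\delta\to0$, we obtain (7) with $\delta=0$ for the limit law.

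We now work under this law. The pair $(f,W_0)$ is regular for every $f\in\mathcal U$. Given $f$ and the subspaces, $f^{(j)}$ has a density on $f+W_j$. Lemma 11 and (6) thus show, by induction on $j$, that $(f,W_j)$ is almost surely regular on the event $f\in\mathcal U$.

Since $\dim W_m\ge2$, we have $\operatorname{rk}W_m\ge1$. So, almost surely on that event, some $P\in W_m$ satisfies $\nabla P(x^*(f))\ne0$. Then $x^*$ is a nonconstant analytic map on the convex set $(f+W_m)\cap\mathcal U'$, and its level sets are null. The probability in (7) with $\delta=0$ is therefore zero, a contradiction. □

These results give the second main theorem, which also measures what function values contribute to finite termination.

**Theorem 13.** *Let $n,d\ge2$. There is $\epsilon_0(n,d)>0$ such that, for $0\le\epsilon\le\epsilon_0$,*
$$m_1(\epsilon)=\begin{cases}n+1,& d=2,\\[2pt] \lceil N/(n+1)\rceil+1,&(n,d)=(2,4),(3,4),(4,4),(4,3),\\[2pt] \lceil N/(n+1)\rceil,&\text{otherwise,}\end{cases}$$
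*and $m_g(\epsilon)\ge\lceil(N-1)/n\rceil$. For such $\epsilon$, if $d\ge3$ and $n$ is large, then*
$$c\,n^{d-2}\le m_g(\epsilon)-m_1(\epsilon)\le C\,n^{d-2+1/d}.\tag{8}$$
*For even $d$, the same holds when $\mathcal F$ is restricted to polynomials with $\nabla^2f\succeq I$ on $\mathbb R^n$.*

**Proof.** The formula for $m_1$ follows from Proposition 12 and Theorem 10. Each gradient imposes at most $n$ linear conditions, so Proposition 12 also gives the bound on $m_g$, and with it the left side of (8). The lower bound in that proposition uses only members of $\mathcal U$ plus constants, which covers even $d$.

For the right side of (8), first evaluate gradients at $m_1$ points where values and gradients together determine $f$. The values at these points are injective on the resulting kernel $W$, so $\dim W\le m_1$.

Let $q=\operatorname{rk}W\ge1$, and take $F$ as in Lemma 11 at a point of maximal rank. Choose a $q$-dimensional affine subspace through that point on which $F$ is a local diffeomorphism. A member of $W$ that vanishes on this subspace vanishes near the point, and hence identically. Thus $\dim W\le\binom{q+d}{d}$, so $q\ge c(\dim W)^{1/d}$.

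One more gradient evaluation at that point lowers $\dim W$ by $q$. Repeating this step leaves only constants after at most $Cm_1^{1-1/d}\le Cn^{d-2+1/d}$ further evaluations. □

## 6. Numerical values

Table 1 evaluates Theorem 13 for fourth order models, the order used in [3]. Its entries come from the formulas; no experiments are involved.

**Table 1.** Evaluations needed for exact minimization.

| $n$ | Quadratics | Convex quartics, values and gradients | Convex quartics, gradients only |
|---|---|---|---|
| 2 | 3 | 6 | at least 7 |
| 3 | 4 | 10 | at least 12 |
| 4 | 5 | 15 | at least 18 |
| 5 | 6 | 21 | at least 25 |
| 10 | 11 | 91 | at least 100 |
| 100 | 101 | 45 526 | at least 45 982 |

For quadratics, $n+1$ gradients already suffice, so function values save nothing. For quartics they give a strict saving in every row. By (8), the relative saving tends to zero as $n$ grows.

## 7. Conclusion

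We have determined the first order evaluation complexity of well conditioned polynomials of fixed degree, up to constants for every tolerance $\epsilon\le1/10$ and exactly for all sufficiently small tolerances. Even when a tensor model is exact, it improves on gradient and finite difference Newton methods by at most a constant factor until the budget is of order $n^{d-1}$. Exact termination costs as many evaluations as recovering the whole model.

These bounds are consistent with the constant factor gains reported for modified QN equations. We have not determined the best constants in (1) or the dependence on the condition number, and the compactness argument of Section 5 gives no explicit value of $\epsilon_0$.
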